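\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[noadjust]{cite}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\B}{\mathcal{B}}

\begin{document}

\title{Convergence of Bearing-Based Formation Maneuver Control via a Single Energy Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the tracking theorem of Zhao and Zelazo for bearing-based formation maneuver control. The theorem concerns double-integrator followers in arbitrary dimensions, on a fixed graph with bidirectional links among the followers. If the target formation exists and the follower block of the bearing Laplacian is nonsingular, it asserts global exponential tracking for all positive gains. One control law handles constant leader velocities, and a second, with acceleration feedback, handles time-varying ones. We treat both laws at once by showing that an exponentially magnified tracking error has nonincreasing energy. The proof needs no characteristic equation, stability criterion, or localizability theory, and it yields an explicit convergence rate. Acceleration saturation and collision avoidance are also discussed.
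\end{abstract}

\section{Introduction}

The shape of a multi-agent formation may be prescribed by relative positions, distances, or bearings (see \cite{Oh2015,ZZsurvey} for overviews). Bearings do not change when a formation is translated or scaled, so a few leaders can command both maneuvers while the followers enforce fixed constraints. Zhao and Zelazo developed this idea for single integrators in \cite{ZZmsc} and for double integrators in \cite{ZZ}. Later work has considered affine maneuvers \cite{Zhao2018} and persistently exciting bearings \cite{Bouazza2026}.

The main result of \cite{ZZ} is that two linear control laws track a unique target formation globally and exponentially \cite[Theorems~3 and~4]{ZZ}. The existing proof has a geometric part and a dynamic part. The geometric part uses three lemmas on the bearing Laplacian and the gain matrices, together with a uniqueness criterion quoted from \cite{ZZloc}. That criterion is derived in turn from four lemmas, by way of an incidence factorization and a least-squares problem. The dynamic part forms a block state matrix for each law, computes its eigenvalues, and applies the theorem that a Hurwitz matrix generates exponential decay. The later tutorial \cite{ZZsurvey} refers to \cite{ZZ,ZZloc} for these results, and we know of no simpler published proof.

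The contributions of this paper are as follows. Firstly, we obtain everything needed from the geometric part by one sum-of-squares identity. Secondly, we replace both eigenvalue analyses, and the stability theorem behind them, by one energy identity. The eigenvalue calculations in \cite{ZZ} are brief once that theorem is granted. The gain here is that one calculation of similar length proves the decay outright, with a rate within a factor of two of the best possible. Thirdly, we prove the two saturation theorems of \cite{ZZ} together, without their two auxiliary lemmas, and recover the two collision-free conditions. The integral control laws of \cite{ZZ} are not revisited.

The ingredients have precedents. The perturbation step in Theorem~\ref{thm_unique} is that of \cite[Lemma~1]{ZZloc}, and the sum-of-squares form of the bearing Laplacian appears in \cite{ZZ,ZZloc}. The cancellation produced by acceleration feedback is taken from \cite{ZZ}, which credits the design to consensus tracking \cite{Ren2007}. The exponential substitution is the classical \emph{spectral shift}, which Veseli\'c \cite{Veselic} used to bound the energy decay of general damped systems. It is related to Chetaev's trick of adding a small cross term to the energy, applied to formations in \cite{Suttner}, but it leaves no cross term to estimate. Our contribution is to combine these ideas into a direct proof, which invokes no result of those works.

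Section~\ref{sec_problem} states the problem and characterizes unique target formations. Section~\ref{sec_laws} proves the tracking theorem. Section~\ref{sec_practical} treats saturation and collisions, and Section~\ref{sec_conclusion} concludes.

\section{The Maneuver Control Problem and Its Target Formation}\label{sec_problem}

Let $\V=\{1,\dots,n\}$ index agents in $\R^d$, $d\ge2$, with positions $p_i$ and velocities $v_i=\dot p_i$. The agents are divided into leaders $\V_\ell$ and followers $\V_f$, with $n_f=|\V_f|\ge1$. Stacked vectors are partitioned accordingly, as in $p=[p_\ell^T,p_f^T]^T$. Each follower obeys $\dot v_i=u_i$. The leader velocity $v_\ell(t)$ is prescribed, continuous, and piecewise continuously differentiable. Equations involving accelerations are understood away from its breakpoints.

The interaction graph $\G=(\V,\E)$ is fixed, and agent $i$ receives information from $\N_i=\{j:(i,j)\in\E\}$. We require that
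\begin{align}\label{eq_graph}
(i,j)\in\E,\ j\in\V_f\quad\Longrightarrow\quad (j,i)\in\E.
\end{align}
Thus links between followers are bidirectional, and each follower has access to every edge that involves it (see Remark~\ref{rem_graph}).

\subsection{Bearing-Based Formation Tracking}

Each edge carries a constant desired bearing, a unit vector $g_{ij}^*=-g_{ji}^*$. Let
\begin{align*}
P_{ij}=P_{ji}\triangleq I_d-g_{ij}^*(g_{ij}^*)^T.
\end{align*}
This is the orthogonal projection whose null space is spanned by $g_{ij}^*$.

\begin{definition}[Target Formation]
A configuration $p^*\in\R^{dn}$ is a \emph{target formation} at time $t$ if
\begin{enumerate}[(a)]
\item $p_j^*-p_i^*$ is a positive multiple of $g_{ij}^*$ for all $(i,j)\in\E$;
\item $p_\ell^*=p_\ell(t)$.
\end{enumerate}
\end{definition}

Given a target formation $p^*(t)$, the position error is $\delta\triangleq p_f-p_f^*$ and the velocity error is $\dot\delta$. The objective is to drive both to zero.

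\subsection{Uniqueness of the Target Formation}

Define the linear map $L:\R^{dn}\to\R^{dn_f}$ by
\begin{align*}
(Lq)_i\triangleq\sum_{j\in\N_i}P_{ij}(q_i-q_j),\quad i\in\V_f,
\end{align*}
and write $Lq=\B_{f\ell}q_\ell+\B_{ff}q_f$. In the terminology of \cite{ZZ}, $L$ consists of the follower rows of the \emph{bearing Laplacian}.

\begin{theorem}[Uniqueness]\label{thm_unique}
Suppose a target formation $p^*$ exists at a given time. The matrix $\B_{ff}$ is symmetric positive semi-definite, and it is nonsingular if and only if $p^*$ is unique.
\end{theorem}
\begin{proof}
Symmetry follows from \eqref{eq_graph} and $P_{ij}=P_{ji}$. Extend each $x\in\R^{dn_f}$ by setting $x_i=0$ for $i\in\V_\ell$. Then
\begin{align*}
x^T\B_{ff}x&=\sum_{i\in\V_f}\sum_{j\in\N_i}x_i^TP_{ij}(x_i-x_j)\\
&=\sum_{\{i,j\}}\|P_{ij}(x_i-x_j)\|^2,
\end{align*}
where the last sum counts each adjacent pair once. Indeed, by \eqref{eq_graph} a pair contributes $x_i^TP_{ij}(x_i-x_j)+x_j^TP_{ij}(x_j-x_i)$, the term of a leader being zero. Hence $\B_{ff}$ is positive semi-definite, and it is singular exactly when some $x\ne0$ has $x_j-x_i\in\R g_{ij}^*$ on every edge.

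The difference of two distinct target formations is such an $x$. Conversely, given such an $x$, the finitely many edge vectors of $p^*+sx$ remain positive multiples of the desired bearings for small $s>0$. This gives a second target formation.
\end{proof}

We adopt the standing assumption of \cite{ZZ}.

\begin{assumption}\label{as_unique}
For every $t\ge0$ the target formation exists and is unique. Equivalently, it exists and $\B_{ff}$ is nonsingular.
\end{assumption}

Every summand of $Lp^*$ vanishes, so $Lp=L(p-p^*)=\B_{ff}\delta$. Under Assumption~\ref{as_unique}, the error $\delta=\B_{ff}^{-1}Lp$ is therefore as smooth as $p$, and
\begin{align}\label{eq_residual}
Lp=\B_{ff}\delta,\quad Lv=\B_{ff}\dot\delta,\quad L\dot v=\B_{ff}\ddot\delta.
\end{align}
The first two identities are the formulas $p_f^*=-\B_{ff}^{-1}\B_{f\ell}p_\ell$ and $v_f^*=-\B_{ff}^{-1}\B_{f\ell}v_\ell$ of \cite[Theorem~1]{ZZ}.

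\begin{remark}\label{rem_graph}
In \cite{ZZ}, condition \eqref{eq_graph} is explicit only for $i\in\V_f$, but the uniqueness criterion tacitly uses it for leaders too. A lone follower with no neighbors, observed by two leaders along nonparallel bearings, has a unique target although $\B_{ff}=0$. The condition costs no generality in the tracking results, for which \cite{ZZ} takes $\B_{ff}$ to be nonsingular. Deleting the unreciprocated edges $(i,j)\in\V_\ell\times\V_f$ changes neither $L$ nor the control laws, and $p^*$ remains a target formation.
\end{remark}

\section{Convergence of the Bearing-Based Control Laws}\label{sec_laws}

In this section, we recall the two control laws of \cite{ZZ} and analyze them together.

\subsection{Control Laws for Constant and Time-Varying Leader Velocity}

Fix gains $k_p,k_v>0$. Follower $i$ computes
\begin{align*}
w_i\triangleq-\sum_{j\in\N_i}P_{ij}\left[k_p(p_i-p_j)+k_v(v_i-v_j)\right].
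\end{align*}
There are two cases.
\begin{enumerate}[(a)]
\item The leader velocity is constant, and
\begin{align}\label{eq_lawA}
u_i=w_i.
\end{align}
\item The leader velocity may vary with time, and
\begin{align}\label{eq_lawB}
u_i=K_i^{-1}\Big(w_i+\sum_{j\in\N_i}P_{ij}\dot v_j\Big),
\end{align}
where $K_i\triangleq\sum_{j\in\N_i}P_{ij}$.
\end{enumerate}
The matrix $K_i$ is invertible because it is a diagonal block of the positive definite matrix $\B_{ff}$. Set $A\triangleq\B_{ff}$ in case (a) and $A\triangleq I$ in case (b), and let
\begin{align*}
\mu\triangleq\min_{\|x\|=1}x^TAx>0.
\end{align*}

\subsection{Global Exponential Tracking}

The following result contains Theorems~3 and~4 of \cite{ZZ}.

\begin{theorem}[Tracking]\label{thm_main}
Under Assumption~\ref{as_unique}, in both cases (a) and (b), every initial state of the followers gives
\begin{align*}
\|\delta(t)\|+\|\dot\delta(t)\|\le Ce^{-ct}\big(\|\delta(0)\|+\|\dot\delta(0)\|\big),\quad t\ge0,
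\end{align*}
where $c\triangleq\min\{k_v\mu/2,\ k_p/k_v\}>0$ and $C$ depends only on $A$, $k_p$, and $k_v$.
\end{theorem}
\begin{proof}
In case (a), $\dot v_\ell=0$ and $\dot v_f=w$, so $L\dot v=\B_{ff}w$. In case (b), multiplying \eqref{eq_lawB} by $K_i$ gives $L\dot v=w$. By \eqref{eq_residual}, either closed loop is thus equivalent to
\begin{align}\label{eq_closed}
\B_{ff}\ddot\delta=Aw,\qquad w=-\B_{ff}(k_p\delta+k_v\dot\delta).
\end{align}
Canceling $\B_{ff}$, which commutes with $A$, leaves
\begin{align}\label{eq_error}
\ddot\delta+k_vA\dot\delta+k_pA\delta=0.
\end{align}
Substituting $\delta=e^{-ct}y$ gives $\ddot y+D\dot y+Sy=0$, where
\begin{align*}
D&=k_vA-2cI\succeq0,\\
S&=c^2I+(k_p-ck_v)A\succeq c^2I
\end{align*}
by the choice of $c$. Since $S$ is symmetric, the energy $E\triangleq\|\dot y\|^2+y^TSy$ satisfies
\begin{align}\label{eq_energy}
\dot E=2\dot y^T(\ddot y+Sy)=-2\dot y^TD\dot y\le0.
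\end{align}
Hence $c\|y\|$ and $\|\dot y\|$ never exceed $\sqrt{E(0)}$. As $\dot\delta=e^{-ct}(\dot y-cy)$, we obtain
\begin{align*}
\|\delta(t)\|\le c^{-1}\sqrt{E(0)}\,e^{-ct},\quad
\|\dot\delta(t)\|\le2\sqrt{E(0)}\,e^{-ct}.
\end{align*}
The claim follows because $E(0)=\|\dot\delta(0)+c\delta(0)\|^2+\delta(0)^TS\delta(0)$ is a fixed quadratic form in the initial errors.
\end{proof}

The proof has a mechanical meaning. The magnified error $y=e^{ct}\delta$ moves like a system of masses with positive stiffness and nonnegative damping, so it stays bounded. The two terms in the definition of $c$ secure these two signs. The equivalence with the linear equation \eqref{eq_error} also shows that the implicit law \eqref{eq_lawB} determines a unique motion for all $t\ge0$.

\begin{remark}
No rate above $2c$ is possible in Theorem~\ref{thm_main}. To see this, take $x\ne0$ with $Ax=\mu x$. The real part of $e^{\lambda t}x$ solves \eqref{eq_error} whenever $\lambda^2+k_v\mu\lambda+k_p\mu=0$. The two roots sum to $-k_v\mu$, so one has real part at least $-k_v\mu/2$. Their reciprocals sum to $-k_v/k_p$, so one has modulus at most $2k_p/k_v$. Any valid rate is therefore at most $\min\{k_v\mu/2,\,2k_p/k_v\}\le2c$.
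\end{remark}

\section{Extensions to Practical Issues}\label{sec_practical}

The proof of the main result is complete. In this section, we reuse \eqref{eq_closed} for saturated inputs and \eqref{eq_energy} for collision avoidance.

\subsection{Acceleration Saturation}

Let $\sigma:\R\to\R$ be locally Lipschitz, with
\begin{align}\label{eq_sigma}
s\sigma(s)>0\ \ (s\ne0),\qquad \lim_{|s|\to\infty}\int_0^s\sigma(\tau)\,\mathrm{d}\tau=\infty,
\end{align}
and let it act on vectors componentwise. This covers the two functions $\mathrm{sign}(s)\min\{|s|,\beta\}$ and $\beta\tanh s$, $\beta>0$, of \cite[Theorems~7 and~8]{ZZ}. Those theorems are proved with three-term Lyapunov functions inspired by \cite{Meng2013} and a monotonicity inequality. The classical Lur'e form, a quadratic term plus one integral term, suffices and needs no monotonicity. See \cite{Tyan1999} for its use with saturated double integrators.

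Here we use the Barbashin--Krasovskii theorem \cite[Corollary~4.2]{Khalil}. Suppose a locally Lipschitz autonomous system has an equilibrium at the origin and a $C^1$, positive definite, radially unbounded function $V$ with $\dot V\le0$. If only the zero solution stays in $\{\dot V=0\}$, then the origin is globally asymptotically stable.

\begin{theorem}[Saturated Tracking]
Let Assumption~\ref{as_unique} hold, and let $\sigma$ be locally Lipschitz and satisfy \eqref{eq_sigma}. Replace $w_i$ by $\sigma(w_i)$ in \eqref{eq_lawA} and \eqref{eq_lawB}. Then, in both cases (a) and (b), $(\delta,\dot\delta)=0$ is globally asymptotically stable.
\end{theorem}
\begin{proof}
The first equation in \eqref{eq_closed} becomes $\B_{ff}\ddot\delta=A\sigma(w)$. Put $z=\B_{ff}\dot\delta$. Then $(z,w)$ is an invertible linear function of $(\delta,\dot\delta)$, and
\begin{align*}
\dot z=A\sigma(w),\qquad \dot w=-k_pz-k_vA\sigma(w).
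\end{align*}
Denote the scalar entries of $w$ by $w^{(k)}$. By \eqref{eq_sigma}, the function
\begin{align*}
V=k_pz^TA^{-1}z+2\sum_{k=1}^{dn_f}\int_0^{w^{(k)}}\sigma(\tau)\,\mathrm{d}\tau
\end{align*}
is positive definite and radially unbounded. Moreover,
\begin{align*}
\dot V=2\sigma(w)^T(k_pz+\dot w)=-2k_v\sigma(w)^TA\sigma(w)\le0.
\end{align*}
A solution staying in $\{\dot V=0\}$ has $w\equiv0$, and hence $z=-\dot w/k_p\equiv0$. The Barbashin--Krasovskii theorem applies.
\end{proof}

\subsection{Collision Avoidance}

With no magnification, $E$ is the function used in \cite[Theorems~9 and~10]{ZZ}. The argument given there then covers both laws at once, and its factor $n_f$ can be lowered to $m\triangleq\min\{2,n_f\}$. Let
\begin{align*}
\rho\triangleq\inf_{i\ne j,\ t\ge0}\|p_i^*(t)-p_j^*(t)\|.
\end{align*}

\begin{theorem}[Collision-Free Condition]
Let Assumption~\ref{as_unique} hold and let $0\le\gamma<\rho$. In either case (a) or (b), without saturation, suppose that
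\begin{align*}
\|\dot\delta(0)\|^2+k_p\delta(0)^TA\delta(0)<\frac{k_p\mu}{m}(\rho-\gamma)^2.
\end{align*}
Then $\|p_i(t)-p_j(t)\|>\gamma$ for all $i\ne j$ and $t\ge0$.
\end{theorem}
\begin{proof}
The calculation \eqref{eq_energy} with $c$ replaced by $0$ shows that $\|\dot\delta\|^2+k_p\delta^TA\delta$ is nonincreasing. Thus $\sqrt m\,\|\delta(t)\|<\rho-\gamma$ for all $t\ge0$. Set $\delta_i=0$ for leaders. A pair of agents contains at most $m$ followers, so
\begin{align*}
\|p_i-p_j\|\ge\rho-\|\delta_i\|-\|\delta_j\|\ge\rho-\sqrt m\,\|\delta\|>\gamma,
\end{align*}
as required.
\end{proof}

\section{Conclusions}\label{sec_conclusion}

The tracking theorem of Zhao and Zelazo follows from two identities. A sum of squares turns uniqueness of the target formation into positive definiteness of $\B_{ff}$, and an energy balance for the magnified error turns positive definiteness into exponential convergence. Both identities, as used here, rely on bidirectional links among the followers. Directed interactions and nonholonomic agents are not covered.

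\end{document}
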